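# Parallel hybrid methods for generalized equilibrium problems and continuous asymptotically pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parallel hybrid method for finding a common solution of countably many generalized equilibrium problems with continuous monotone operators and countably many fixed point problems for continuous asymptotically pseudocontractive mappings. Whenever a solution exists, the method converges strongly to the one nearest to the starting point. No Lipschitz condition, uniform continuity, strictness, asymptotic regularity or boundedness is assumed. The method uses the asymptotic constants of the mappings, and we prove that no deterministic method can do without them, even if only weak convergence is required.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $f:C\times C\to\mathbb R$ and an operator $A:C\to H$ determine the generalized equilibrium problem (GEP)
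$$\text{find } x\in C \text{ such that } f(x,y)+\langle Ax,y-x\rangle\ge0\quad\forall y\in C,$$
with solution set $GEP(f,A)$. Variational inequalities ($f=0$) and equilibrium problems ($A=0$) are particular cases. Writing $F(S)$ for the fixed point set of $S:C\to C$, we seek the projection of a point $x_0$ onto
$$F=\Big(\bigcap_{i=1}^N GEP(f_i,A_i)\Big)\cap\Big(\bigcap_{j=1}^M F(S_j)\Big).$$

Building on the hybrid method of Nakajo and Takahashi [13], Hieu [10] introduced the parallel scheme
$$\begin{cases}
y_n^i=T^{f_i}_{r_n}(x_n-r_nA_ix_n),\\
z_n^j=\alpha_nx_n+(1-\alpha_n)\big(\beta_n\bar y_n+(1-\beta_n)S_j^n\bar y_n\big),\\
C_{n+1}=\{v\in C_n:\|\bar z_n-v\|^2\le\|x_n-v\|^2+(k_n-1)(\|x_n\|+\omega)^2\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}$$
where $\bar y_n$ and $\bar z_n$ are the $y_n^i$ and $z_n^j$ furthest from $x_n$. His main theorem gives $x_n\to P_Fx_0$ when the $A_i$ are inverse strongly monotone, the $S_j$ are asymptotically $\kappa$-strictly pseudocontractive with sequence $\{k_n\}$, and $F$ is nonempty and lies in a ball of known radius $\omega$.

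Several of these hypotheses have been weakened elsewhere. Sahu, Xu and Yao [16] allowed additive errors in the definition of an asymptotically strict pseudocontraction, for uniformly continuous mappings. Ge [7] and Ge, Yu and Zhao [8] treated that class without boundedness conditions. Uba [20] considered countable families of nonexpansive-type mappings and continuous monotone operators, the latter through exact resolvents.

The limiting case $\kappa=1$ is Schu's class of asymptotically pseudocontractive mappings [17]. For it, Zhou [22] proved convexity of $F(S)$ and a demiclosedness principle. Hybrid methods allowing additive errors were given by Qin, Cho and Kim [15] and, on unbounded domains, by Ge [6]. All three papers require the iterates $S^m$ to have a common Lipschitz constant. Wu et al. [21] treated continuous mappings by an implicit scheme, but on a bounded domain and under uniform asymptotic regularity.

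In this paper we show that continuity alone suffices. The main new step is Lemma 5, which passes from information about the iterates $S^m$ to a fixed point of $S$ without any modulus of continuity. It leads to the following results.

- Theorem 1 gives strong convergence to $P_Fx_0$ for continuous monotone $A_i$ and for a class of mappings containing every continuous asymptotically pseudocontractive mapping, as well as the classes of [6–8, 10, 15, 16, 22]. The set $F$ need only be nonempty.
- Corollary 2 removes uniform asymptotic regularity from Zhou's existence theorem [22] and replaces its uniform Lipschitz condition by uniform continuity of $S$.
- Theorem 2 shows that knowledge of the asymptotic constants is indispensable, already under the hypotheses of [10].

We claim no rate of convergence. We also do not cover the uniformly Lipschitz "quasi" classes, such as that of [12], where the defining inequality is imposed only at fixed points.

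Several ingredients of the algorithm are known. The furthest-element rule is taken from [10], the update with two half-spaces is Haugazeau's (see [2]), and control with bounded gaps appears in [4]. The relative error test follows Solodov and Svaiter [18], and the line search is Tseng's [19]. Nested projections were used to avoid weak continuity assumptions in [1].

Section 2 contains definitions and auxiliary estimates, Section 3 the algorithm and the theorems, and Section 4 examples.

## 2 Preliminaries

Every bifunction $f$ is assumed to satisfy, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** [5]. *For $t>0$ and $x\in H$ there is exactly one $z=T_t^fx\in C$ with $f(z,v)+\frac1t\langle v-z,z-x\rangle\ge0$ for all $v\in C$. The mapping $T_t^f$ is nonexpansive.*

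We shall also use the fact that
$$T_t^fu\to u\quad(t\downarrow0)\qquad\text{for } u\in C.\tag{1}$$
Indeed, $f(u,\cdot)$ has a continuous affine minorant. Hence $z=T_t^fu$ satisfies $\|z-u\|^2\le tf(z,u)\le-tf(u,z)\le tc(1+\|z-u\|)$, with $c$ independent of $t$.

**Definition 1.** Let $1\le k_m\to1$ and $0\le\kappa<1$. A mapping $S:C\to C$ is

i. *asymptotically pseudocontractive* if $\langle S^mx-S^my,x-y\rangle\le k_m\|x-y\|^2$;

ii. *asymptotically $\kappa$-strictly pseudocontractive* if $\|S^mx-S^my\|^2\le k_m\|x-y\|^2+\kappa\|(I-S^m)x-(I-S^m)y\|^2$.

Both inequalities are required for all $x,y\in C$ and $m\ge1$. One adds *in the intermediate sense* when a term $c_m\ge0$ with $c_m\to0$ is allowed on the right.

**Definition 2.** A mapping $S:C\to C$ is of *class $\mathcal P$*, with constants $L\ge1$ and $\eta_m\ge0$, if:

- (S1) $S$ is continuous;
- (S2) $\liminf_{m}(\eta_m+\eta_{m+1})=0$, and for all $x,y,m$,
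$$\langle S^mx-S^my,x-y\rangle\le\|x-y\|^2+\eta_m(1+\|x-y\|^2);$$
- (S3) one of the following inequalities holds for all $x,y,m$:
$$\text{(a) }\ \langle S^mx-S^my,x-y\rangle\le L\|x-y\|^2,\qquad\text{(b) }\ \|S^mx-S^my\|\le L\|x-y\|+\eta_m.$$

**Remark 1.** The following mappings are of class $\mathcal P$.

i. Continuous asymptotically pseudocontractive mappings. Take $\eta_m=k_m-1$ and $L=\sup k_m$, and use (a).

ii. Uniformly Lipschitz mappings that are asymptotically pseudocontractive in the intermediate sense. Take $\eta_m=k_m-1+c_m$.

iii. Continuous mappings that are asymptotically $\kappa$-strictly pseudocontractive in the intermediate sense. With $d=x-y$ and $D=d-(S^mx-S^my)$, the definition reads
$$(1-\kappa)\|D\|^2\le2\langle D,d\rangle+(k_m-1)\|d\|^2+c_m.$$
It follows that
$$\|D\|\le\frac{2\|d\|}{1-\kappa}+\Big(\frac{(k_m-1)\|d\|^2+c_m}{1-\kappa}\Big)^{1/2}.$$
These inequalities give (S2) and (b) with $\eta_m=k_m-1+c_m+\sqrt{c_m/(1-\kappa)}$. If $c_m=0$, as in [10], continuity is automatic.

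The next notion lets us treat both kinds of constraint together.

**Definition 3.** A *test problem* $(f,B,\eta)$ consists of a bifunction $f$, a continuous operator $B:C\to H$ and a number $\eta\ge0$ such that
$$\langle Bx-By,x-y\rangle\ge-\eta(1+\|x-y\|^2)\quad\forall x,y\in C,$$
and such that one of the following holds on $C\times C$:
$$\text{(a) }\ \langle Bx-By,x-y\rangle\ge-\tfrac12\|x-y\|^2,\qquad\text{(b) }\ \|Bx-By\|\le\tfrac14\|x-y\|+\eta.$$
Its *graph* and its *gap function* are
$$\Gamma=\{(y,w)\in C\times H: f(y,v)+\langle By-w,v-y\rangle\ge0\ \ \forall v\in C\},$$
$$\gamma(p)=\sup_{(y,w)\in\Gamma}\frac{\langle w,p-y\rangle}{1+\|y\|^2+\|w\|^2}\qquad(p\in H).$$
A pair $(y,w)\in\Gamma$ is *admissible at* $x\in H$ if $\|y+w-x\|\le\frac14\|x-y\|+\eta$.

The function $\gamma$ is a normalized Minty gap function. As a supremum of continuous affine functions, it is convex and lower semicontinuous. For an admissible pair and $r=\|x-y\|$ we have
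$$\|w\|\le\tfrac54r+\eta,\qquad\langle w,x-y\rangle\ge\tfrac34r^2-\eta r\ge\tfrac12r^2-\eta^2.\tag{2}$$

If $A$ is continuous and monotone, then $(f,A,0)$ is a test problem of type (a), and $(v,0)\in\Gamma$ means $v\in GEP(f,A)$. If $S$ is of class $\mathcal P$, put
$$B_m=\lambda(I-S^m),\qquad\lambda=\frac1{4L+4}.\tag{3}$$
Then $(0,B_m,\eta_m)$ is a test problem of the type given by (S3). Its graph contains $(y,B_my)$ for every $y\in C$, and so contains $(v,0)$ for every $v\in F(S)$.

**Lemma 2.** *For any test problem and $(y,w),(y',w')\in\Gamma$,*
$$\langle w-w',y-y'\rangle\ge\langle By-By',y-y'\rangle\ge-\eta(1+\|y-y'\|^2).\tag{4}$$
*In case (a), each $x\in H$ determines a unique $Jx\in C$ with $(Jx,x-Jx)\in\Gamma$. Moreover, for $(y,w)\in\Gamma$ and $g=y+w-x$,*
$$\langle g,y-Jx\rangle\ge\tfrac12\|y-Jx\|^2,\qquad\text{and hence}\qquad\|y-Jx\|\le2\|g\|.\tag{5}$$

*Proof.* To get (4), add the defining inequalities with $v=y'$ and $v=y$ and use (A2). In case (a), the bifunction $f'(y,v)=f(y,v)+\langle By+\frac12y,v-y\rangle$ satisfies (A1)–(A4), and $Jx=T_2^{f'}(2x)$ has the required property. The first inequality of (4) with $(y',w')=(Jx,x-Jx)$, together with (a), gives (5). Uniqueness follows from (5). ∎

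**Lemma 3.**

i. *Suppose that $x_l\rightharpoonup p$, $\|x_l\|\le\rho-1$, $(y_l,w_l)\in\Gamma$ and $\limsup_l(\|x_l-y_l\|+\|w_l\|)\le\theta\le1$. Then $\gamma(p)\le3\rho^2(\theta+\eta)$.*

ii. *Consider a sequence of test problems with $\eta_m\to0$ and $\limsup_m\gamma_m(p)\le0$. If $(y_m,w_m)$ is admissible at $p$ for the $m$-th problem, then $y_m\to p$ and $w_m\to0$.*

iii. *For the test problem $(f,A,0)$ we have $GEP(f,A)=\{p\in H:\gamma(p)\le0\}$. This set is closed and convex.*

*Proof.* i. For $(y,w)\in\Gamma$ write
$$\langle w,p-y\rangle=\langle w,p-x_l\rangle+\langle w,x_l-y_l\rangle+\langle w_l,y_l-y\rangle+\langle w-w_l,y_l-y\rangle.$$
Since $\limsup\|y_l\|\le\rho$, letting $l\to\infty$ and using (4) gives
$$\langle w,p-y\rangle\le\theta(\|w\|+\rho+\|y\|)+\eta(1+2\rho^2+2\|y\|^2)\le3\rho^2(\theta+\eta)(1+\|y\|^2+\|w\|^2).$$

ii. Put $r_m=\|p-y_m\|$. By (2), there is a constant $c$ with
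$$\tfrac12r_m^2-\eta_m^2\le c\max\{\gamma_m(p),0\}(1+r_m^2).$$
Thus $r_m\to0$, and then $w_m\to0$ by (2).

iii. If $(p,0)\in\Gamma$, then $\gamma(p)\le0$ by (4). If $\gamma(p)\le0$, apply ii to the constant sequence $(Jp,p-Jp)$ to get $Jp=p$. ∎

## 3 Main results

Let $N,M\in\{0,1,\dots,\infty\}$. We assume that each $f_i$ satisfies (A1)–(A4), each $A_i:C\to H$ is continuous and monotone, and each $S_j$ is of class $\mathcal P$ with its own constants $L_j$ and $\eta_{j,m}$. The operators (3) associated with $S_j$ are denoted by $B_{j,m}$.

We first show how to compute admissible pairs. The resolvent $J$ appears only in the proofs.

**Procedure 1.** The input is a test problem $(f,B,\eta)$ and a point $x\in H$.

**Initialization.** Put $Gu=Bu+u-x$, $D_0=C$ and $l=0$.

**Step 1.** Set $u_l=P_{D_l}x$ and $t=1$.

**Step 2** (a *trial*). Compute
$$y=T_t^f(u_l-tGu_l),\qquad g=\frac{u_l-y}{t}+Gy-Gu_l.$$

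**Step 3.** If $\|g\|\le\frac14\|x-y\|+\eta$, return $(y,w)$ with $w=g+x-y$.

**Step 4.** If $t\|Gy-Gu_l\|>\frac12\|y-u_l\|$, halve $t$ and go to Step 2.

**Step 5.** Set $t_l=t$ and $D_{l+1}=\{v\in D_l:\langle g,v-y\rangle\le0\}$. Increase $l$ by one and go to Step 1.

**Lemma 4.** *Procedure 1 returns a pair admissible at $x$ after finitely many trials. In case (b), one trial suffices.*

*Proof.* In each trial $w=g+x-y$ satisfies $By-w=Gu_l-(u_l-y)/t$. Hence $(y,w)\in\Gamma$ by the definition of $T_t^f$, and a returned pair is admissible.

In case (b), the first trial has $g=By-Bu_0$ and $\|y-u_0\|=\|P_Cy-P_Cx\|\le\|y-x\|$. It is therefore accepted.

In case (a), put $d=\|x-Jx\|$. If $d=0$, the first trial gives $y=x$ and $g=0$. Suppose that $d>0$ and that no trial is accepted. By (5), $Jx$ belongs to every $D_l$, so the projections are defined. Also by (5), every trial has $\|g\|>\frac14\|x-y\|\ge\frac14(d-2\|g\|)$, that is,
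$$\|g\|>d/6.\tag{6}$$

We claim that for each $u\in C$ there is $\tau\in(0,1]$ such that $t$ is never halved when $\|u_l-u\|\le\tau$ and $t\le\tau$. Indeed,
$$\|y-u\|\le\|u_l-u\|+t\|Gu_l\|+\|T_t^fu-u\|.$$
By (1) and the continuity of $G$ at $u$, we have $\|Gy-Gu_l\|\le d/18$ in all such trials if $\tau$ is small. The condition in Step 4 would then give $\|g\|<3\|Gy-Gu_l\|\le d/6$, contrary to (6).

Taking $u=u_l$ in the claim shows that every line search ends, so $u_l$ is defined for all $l$. The sets $D_l$ decrease and contain $Jx$. Therefore $\|u_l-x\|\le d$ and
$$\|u_k-u_l\|^2\le\|u_k-x\|^2-\|u_l-x\|^2\qquad(k\ge l).$$
Thus $u_l$ converges strongly to some $u\in C$. The claim at this point gives $t_l\ge\tau/2$ for large $l$.

When Step 5 is reached, we have $t_l\langle g,u_l-y\rangle\ge\frac12\|u_l-y\|^2$ and $t_l\|g\|\le\frac32\|u_l-y\|$. Since $\langle g,u_{l+1}-y\rangle\le0$,
$$\|g\|\,\|u_l-u_{l+1}\|\ge\langle g,u_l-y\rangle\ge\tfrac29t_l\|g\|^2.$$
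With (6), this gives $\|u_l-u_{l+1}\|\ge\tau d/54$ for large $l$, which contradicts the convergence of $\{u_l\}$. ∎

**Lemma 5.** *Let $S$ be of class $\mathcal P$, and let $\gamma_m$ be the gap function of $(0,B_m,\eta_m)$. Let $E$ be an infinite set of positive integers along which $\eta_m+\eta_{m+1}\to0$. Then*
$$F(S)=\Big\{p\in H:\limsup_{m\in E\cup(E+1)}\gamma_m(p)\le0\Big\}.$$
*In particular, $F(S)$ is closed and convex.*

*Proof.* For $E'=E$ or $E'=E+1$, let $Z(E')$ be the set of $p\in C$ for which there are $y_m\in C$ with
$$y_m\to p\quad\text{and}\quad S^my_m\to p\qquad(m\to\infty,\ m\in E').$$
We first show that
$$Z(E')=\Big\{p\in H:\limsup_{m\in E'}\gamma_m(p)\le0\Big\}.\tag{7}$$

Let $p\in Z(E')$. For large $m\in E'$, Lemma 3(i) applied to constant sequences gives
$$\gamma_m(p)\le3(\|p\|+1)^2\big(\|p-y_m\|+\|B_my_m\|+\eta_m\big),$$
and the right side tends to zero.

Conversely, let $p$ belong to the right side of (7). By Lemmas 4 and 3(ii), $p$ is a limit of points of $C$, so $p\in C$. There is then a pair of the special form $(y_m,B_my_m)$ that is admissible at $p$:

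- In case (b), take $y_m=p-B_mp=(1-\lambda)p+\lambda S^mp\in C$. Then $y_m+B_my_m-p=B_my_m-B_mp$, and admissibility follows from (b).
- In case (a), take $y_m=J_mp$, where $J_m$ is the resolvent from Lemma 2. Thus $\langle y_m+B_my_m-p,v-y_m\rangle\ge0$ for all $v\in C$. The point $v=(p+\lambda S^my_m)/(1+\lambda)$ lies in $C$ and satisfies $v-y_m=-(y_m+B_my_m-p)/(1+\lambda)$. Hence
$$J_mp+B_mJ_mp=p\qquad(p\in C).\tag{8}$$

Lemma 3(ii) gives $y_m\to p$ and $B_my_m\to0$, so $p\in Z(E')$. This proves (7).

By (7), $Z(E')$ is convex. It is also invariant under $S$, because continuity gives $Sy_m\to Sp$ and $S^m(Sy_m)=S(S^my_m)\to Sp$. Hence $W=Z(E)\cap Z(E+1)$ is convex and $S$-invariant, and it clearly contains $F(S)$. It remains to prove that $W\subset F(S)$.

Let $x,p\in W$. Along $m\in E$, choose $y_m\to x$ with $S^my_m\to x$, and $y_m'\to p$ with $S^{m+1}y'_m\to p$. Then $S^{m+1}y_m\to Sx$. Apply (S2) with exponent $m+1$ to $y_m$ and $y'_m$. In the limit we obtain $\langle Sx-p,x-p\rangle\le\|x-p\|^2$, that is,
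$$\langle Sx-x,x-p\rangle\le0\qquad\forall x,p\in W.$$
For $p\in W$ and $0<t\le1$, the point $x_t=p+t(Sp-p)$ belongs to $W$. Therefore $\langle Sx_t-x_t,Sp-p\rangle\le0$. Letting $t\downarrow0$ gives $\|Sp-p\|^2\le0$.

Thus $F(S)=W$ is convex. It is closed because $S$ is continuous. ∎

The algorithm works in the Hilbert space $H\times\mathbb R$. The additional coordinate plays the part of the unknown number $\operatorname{dist}(x_0,F)^2$ and replaces the bound $\omega$ of [10]. Put
$$\widehat F=\{(v,\sigma)\in H\times\mathbb R: v\in F,\ \|v-x_0\|^2\le\sigma\}.$$

Let $m_n$ be the positive integer for which $(n+1)/2^{m_n-1}$ is an odd integer. Thus $\{m_n\}=1,2,1,3,1,2,1,4,\dots$, and the value $m$ recurs with period $2^m$. The test problems *active* at iteration $n$ are
$$(f_i,A_i,0)\quad(i\le N_n),\qquad(0,B_{j,m_n},\eta_{j,m_n})\quad(j\le M_n).$$
Here $N_n=N$ if $N$ is finite and $N_n=n+1$ otherwise, and $M_n$ is defined in the same way. We number the active problems by $\nu\ge1$ and write $\eta_n^\nu$ for their third entries.

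**Algorithm 1.**

**Initialization.** Choose $x_0\in H$. Set $\mathbf x_0=(x_0,0)$ and $n=0$.

**Step 1.** Given $\mathbf x_n=(x_n,s_n)$, run Procedure 1 on the active problems in parallel. This gives pairs $(y_n^\nu,w_n^\nu)$ admissible at $x_n$.

**Step 2.** Form the sets $C_n^\nu=\{h_n^\nu\le0\}\subset H\times\mathbb R$, where
$$h_n^0(v,\sigma)=\|x_n-x_0\|^2+2\langle x_n-x_0,v-x_n\rangle-\sigma,$$
$$h_n^\nu(v,\sigma)=\langle w_n^\nu,v-y_n^\nu\rangle-\eta_n^\nu\big(1+2\sigma+2\|y_n^\nu-x_0\|^2\big)\qquad(\nu\ge1).$$

**Step 3.** Let $C_n$ be one of the sets $C_n^\nu$, $\nu\ge0$, at the greatest distance from $\mathbf x_n$.

**Step 4.** Put $Q_n=\{\mathbf v:\langle\mathbf v-\mathbf x_n,\mathbf x_0-\mathbf x_n\rangle\le0\}$. If $C_n\cap Q_n=\emptyset$, stop.

**Step 5.** Set $\mathbf x_{n+1}=P_{C_n\cap Q_n}\mathbf x_0$. Increase $n$ by one and go to Step 1.

Each of $C_n^\nu$ and $Q_n$ is a half-space or the whole space, so Steps 3–5 have closed forms.

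**Lemma 6.** *If iteration $n$ is reached, then $\widehat F\subset C_n\cap Q_n$.*

*Proof.* Let $(v,\sigma)\in\widehat F$. By convexity, $h_n^0(v,\sigma)\le\|v-x_0\|^2-\sigma\le0$. The pair $(v,0)$ lies in the graph of every active problem. So (4) gives
$$\langle w_n^\nu,v-y_n^\nu\rangle\le\eta_n^\nu(1+\|v-y_n^\nu\|^2)\le\eta_n^\nu\big(1+2\sigma+2\|y_n^\nu-x_0\|^2\big).$$
Hence $\widehat F\subset C_n$. Finally, $Q_0$ is the whole space, and $C_n\cap Q_n\subset Q_{n+1}$ by the variational characterization of the projection. Induction completes the proof. ∎

**Lemma 7.** *Suppose that Algorithm 1 does not stop and that $R=\sup_n\|\mathbf x_n-\mathbf x_0\|<\infty$. Then $\delta_n=\|\mathbf x_{n+1}-\mathbf x_n\|\to0$. Put $K=2+2R+4R^2$ and fix one of the test problems above with $\eta\le1/16$. Along the iterations at which it is active, its pairs $(y_n,w_n)$ satisfy*
$$\limsup_n\big(\|x_n-y_n\|+\|w_n\|\big)\le6\sqrt{K\eta}.\tag{9}$$

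*Proof.* Since $\mathbf x_{n+1}\in Q_n$,
$$\delta_n^2\le\|\mathbf x_{n+1}-\mathbf x_0\|^2-\|\mathbf x_n-\mathbf x_0\|^2.\tag{10}$$
Hence $\sum\delta_n^2\le R^2$. Since $\mathbf x_{n+1}\in C_n$, Step 3 shows that every $C_n^\nu$ is within distance $\delta_n$ of $\mathbf x_n$. Therefore
$$h_n^\nu(\mathbf x_n)\le\delta_n\|\nabla h_n^\nu\|\qquad(\nu\ge0).\tag{11}$$

For the fixed problem put $r_n=\|x_n-y_n\|$. The gradient in (11) is $(w_n,-2\eta)$, whose norm is at most $2r_n+1$ by (2). Using (2), $s_n\le R$ and $\|y_n-x_0\|^2\le2r_n^2+2R^2$, we also get
$$h_n^\nu(\mathbf x_n)\ge\tfrac12r_n^2-\eta^2-\eta(1+2R+4R^2+4r_n^2)\ge\tfrac14r_n^2-K\eta.$$
So $\frac14r_n^2\le K\eta+\delta_n(2r_n+1)$, and $\limsup r_n\le2\sqrt{K\eta}$. Now (9) follows from (2). ∎

**Lemma 8.** *Under the hypotheses of Lemma 7, every weak cluster point $(p,\sigma)$ of $\{\mathbf x_n\}$ belongs to $\widehat F$.*

*Proof.* Let $\mathbf x_{n_l}\rightharpoonup(p,\sigma)$. By (11) with $\nu=0$, we have $\|x_n-x_0\|^2-s_n\le(2R+1)\delta_n$. Weak lower semicontinuity of the norm gives $\|p-x_0\|^2\le\sigma$.

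Fix a test problem with $6\sqrt{K\eta}\le1$. From some iteration on, it is active with bounded gaps. We can therefore choose $n_l'\ge n_l$, with $n_l'-n_l$ bounded, at which it is active. Since $\delta_n\to0$, we still have $x_{n_l'}\rightharpoonup p$. By (9) and Lemma 3(i),
$$\gamma(p)\le3(\|x_0\|+R+1)^2\big(6\sqrt{K\eta}+\eta\big).\tag{12}$$

For $(f_i,A_i,0)$ this says $\gamma(p)\le0$, so $p\in GEP(f_i,A_i)$ by Lemma 3(iii). For $S_j$, choose $E$ as in Lemma 5. Then (12) applies to $(0,B_{j,m},\eta_{j,m})$ for all large $m\in E\cup(E+1)$, and its right side tends to zero along this set. Lemma 5 gives $p\in F(S_j)$. ∎

**Theorem 1.** *Let $\{f_i\}$, $\{A_i\}$ and $\{S_j\}$ be finite or countable families. Suppose that the $f_i$ satisfy (A1)–(A4), the $A_i$ are continuous and monotone, and the $S_j$ are of class $\mathcal P$. Then $F$ is closed and convex, and each iteration of Algorithm 1 takes finitely many trials. Moreover:*

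i. *If $F\ne\emptyset$, the algorithm does not stop, $x_n\to P_Fx_0$ strongly, and $s_n\to\operatorname{dist}(x_0,F)^2$.*

ii. *If $F=\emptyset$, either the algorithm stops or $\|\mathbf x_n-\mathbf x_0\|\to\infty$.*

*Proof.* The first assertions follow from Lemmas 3(iii), 5 and 4.

i. Put $x^\dagger=P_Fx_0$ and $\mathbf x^\dagger=(x^\dagger,\|x^\dagger-x_0\|^2)$. Every $(v,\sigma)\in\widehat F$ satisfies $\sigma\ge\|v-x_0\|^2\ge\|x^\dagger-x_0\|^2$. So $\mathbf x^\dagger$ is the unique point of $\widehat F$ nearest to $\mathbf x_0$. By Lemma 6, the algorithm does not stop and
$$\|\mathbf x_n-\mathbf x_0\|\le\|\mathbf x^\dagger-\mathbf x_0\|.$$
By Lemma 8 and weak lower semicontinuity of the norm, every weak cluster point equals $\mathbf x^\dagger$. Thus $\mathbf x_n\rightharpoonup\mathbf x^\dagger$, and
$$\|\mathbf x_n-\mathbf x^\dagger\|^2\le2\|\mathbf x^\dagger-\mathbf x_0\|^2-2\langle\mathbf x_n-\mathbf x_0,\mathbf x^\dagger-\mathbf x_0\rangle\to0.$$

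ii. Suppose that the algorithm does not stop. Inequality (10) does not depend on boundedness, so $\|\mathbf x_n-\mathbf x_0\|$ is nondecreasing. If it were bounded, Lemma 8 would produce a point of $F$. ∎

By Remark 1(iii), Theorem 1 applies to every problem covered by the main theorem of [10]. Remark 1(i) gives the case named in the title.

**Corollary 1.** *Suppose that the $f_i$ satisfy (A1)–(A4), the $A_i$ are continuous and monotone, and the $S_j$ are continuous and asymptotically pseudocontractive with sequences $\{k_{j,m}\}$. If $F\neq\emptyset$, then Algorithm 1 with $\eta_{j,m}=k_{j,m}-1$ and $L_j=\sup_mk_{j,m}$ gives $x_n\to P_Fx_0$ strongly.*

For commuting mappings on a bounded set, nonemptiness of $F$ can also be proved. We use two classical facts about a nonempty bounded closed convex subset $X$ of a Hilbert space. A nonexpansive self-mapping of $X$ has a nonempty closed convex fixed point set [3]. For a continuous monotone operator $A$ on $X$, there is $z\in X$ with $\langle Az,v-z\rangle\ge0$ for all $v\in X$ [9]. The passage to an ultrapower is familiar from the theory of asymptotically nonexpansive mappings [11].

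**Corollary 2.** *Let $C$ be bounded and $N=0$. Let the $S_j$ be commuting, uniformly continuous and asymptotically pseudocontractive. Then $F\ne\emptyset$, and hence $x_n\to P_Fx_0$.*

*Proof.* Consider first one mapping $S$, with resolvents $J_m$. Let $\widetilde C$ be the ultrapower of $C$ along a free ultrafilter $\mathcal U$ on the positive integers. It is a bounded closed convex subset of a Hilbert space. By (4),
$$\|J_mx-J_mx'\|^2\le\langle J_mx-J_mx',x-x'\rangle+\eta_m\big(1+(\operatorname{diam}C)^2\big).$$
So $[z_m]\mapsto[J_mz_m]$ is a well-defined nonexpansive self-mapping of $\widetilde C$. Its fixed point set $X$ is nonempty, closed and convex. By (8) and (5), $X$ consists of the classes having a representative $(y_m)$ in $C$ with $\lim_{\mathcal U}\|y_m-S^my_m\|=0$.

By uniform continuity, $\widetilde S[y_m]=[Sy_m]$ is well defined and continuous, and it maps $X$ into $X$. For the representatives just described, $\widetilde S[y_m]=[S^{m+1}y_m]$. Since $k_{m+1}\to1$, the operator $I-\widetilde S$ is monotone on $X$. Choose $z\in X$ with $\langle z-\widetilde Sz,v-z\rangle\ge0$ for all $v\in X$. Taking $v=\widetilde Sz$ gives $\widetilde Sz=z$.

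Consequently there are $z_l\in C$ with $z_l-Sz_l\to0$, and we may assume that $z_l\rightharpoonup p$. Uniform continuity gives $B_mz_l\to0$ for each fixed $m$. Lemma 3(i) with $\theta=0$ shows that $\limsup_m\gamma_m(p)\le0$. So $p\in F(S)$ by Lemma 5.

For a commuting family, $F(S_1)$ is nonempty, closed, convex and invariant under every $S_j$. Induction shows that all finite intersections of the sets $F(S_j)$ are nonempty. Weak compactness gives $F\ne\emptyset$. ∎

**Remark 2.** The mappings of [10] satisfy (b) in (S3). With the corresponding $L_j$, one trial for each mapping suffices. Since $m_0+\dots+m_{n-1}\le2n$, the first $n$ iterations evaluate each $S_j$ at most $4n$ times. The scheme of [10] needs $n(n-1)/2$ evaluations when powers are computed by composition. This compares the work in $n$ iterations, not the accuracy reached.

Algorithm 1 needs no constants for the $A_i$ and no bound on $F$, but it does use the asymptotic constants of the $S_j$. We now show that this cannot be avoided. By a *deterministic method* we mean any rule that evaluates $S$ at points of its choice and outputs points $x_0,x_1,\dots$, each after finitely many evaluations. Its choices may depend in any way on earlier answers, but it has no other access to $S$. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [14].

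**Theorem 2.** *There are a separable Hilbert space $H$ and a $1$-inverse strongly monotone operator $A$ on $C=H$ with the following property. For every deterministic method there is an affine mapping $S:H\to H$ such that:*

i. *$\|S^mx-S^my\|^2\le k_m\|x-y\|^2$ for all $x,y,m$, where $1\le k_m\le2$ and $k_m\to1$;*

ii. *$F=GEP(0,A)\cap F(S)$ is nonempty and lies in the ball of radius $2$ about the origin;*

iii. *the method does not produce a sequence converging weakly to a point of $F$.*

*Proof.* **The operator.** Let $H=\mathbb R\times\mathbb R^2\times\ell^2$, with points $(t,u,z)$, and put $u_s=(4^{-s},16^{-s})$ for $s\ge1$. Let $D_0\subset\mathbb R\times\mathbb R^2$ be the convex hull of the compact set
$$\{((-1)^s,u_s):s\ge1\}\cup\{(1,0),(-1,0)\}.$$
The affine function $(t,(a,b))\mapsto b-2\cdot4^{-s}a+16^{-s}$ is nonnegative on this compact set and vanishes there only at $((-1)^s,u_s)$. Hence
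$$(t,u_s)\in D_0\iff t=(-1)^s.\tag{13}$$
Put $D=D_0\times\ell^2$ and $A=I-P_D$. Then $A$ is $1$-inverse strongly monotone and $GEP(0,A)=D$.

**A family of mappings.** Take an orthonormal sequence $\{e_k\}_{k\ge1}$ in $\ell^2$, numbers $\xi_k\in(0,\frac12]$ and vectors $c_k\in\mathbb R^2$, with $\sum_{k\ge1}\xi_k^2\le1$ and $\sum_{k\ge1}\|c_k\|^2\le1$. Set $\xi_0=\frac12$, $e_0=0$ and $b_k=\xi_ke_{k+1}-\xi_{k+1}e_k$ for $k\ge0$. Define
$$\Lambda z=\sum_{k\ge1}\langle z,e_k\rangle e_k-\sum_{k\ge0}\langle z,b_k\rangle b_k,\qquad\Phi z=\sum_{k\ge1}\langle z,e_k\rangle c_k,$$
$$S(t,u,z)=\big(t,\ u_1+\Phi z,\ \Lambda z+\xi_0^2\xi_1e_1\big).$$

Since $\xi_k\le\frac12$, we have $\sum\langle z,b_k\rangle^2\le\sum\langle z,e_k\rangle^2$. So $\Lambda$ is self-adjoint and $0\le\Lambda\le I$. If $\Lambda z=z$, then $z$ lies in the closed span of the $e_k$ and is orthogonal to every $b_k$. By induction all $\langle z,e_k\rangle$ vanish, so $z=0$. The spectral theorem now gives $\Lambda^m\to0$ strongly.

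The operator $\Phi$ has finite rank and $\|\Phi\|\le1$. Therefore $\|\Phi\Lambda^{m-1}\|=\|\Lambda^{m-1}\Phi^*\|\to0$. The linear part of $S^m$ is $(t,u,z)\mapsto(t,\Phi\Lambda^{m-1}z,\Lambda^mz)$. So i holds with $k_m=1+\|\Phi\Lambda^{m-1}\|^2$.

The vector $z^*=\sum_{k\ge1}\xi_ke_k$ is orthogonal to $b_k$ for $k\ge1$, and $\Lambda z^*=z^*-\xi_0^2\xi_1e_1$. Hence
$$F(S)=\mathbb R\times\{u^*\}\times\{z^*\},\qquad u^*=u_1+\sum_{k\ge1}\xi_kc_k.\tag{14}$$

**Choice of the data.** We may assume that the method makes an evaluation after each output. Start with a counter $s=1$. At the $k$-th evaluation, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $z$-components of the first $k$ query points. Then choose $\xi_k$ and $c_k$ as follows.

- If, since the previous evaluation (or the start), the method has output a point with $(-1)^st>\frac12$, put $\xi_k=2^{-s}$ and $c_k=2^s(u_{s+1}-u_s)$. Then increase $s$ by one.
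- Otherwise put $\xi_k=2^{-k}$ and $c_k=0$.

If only finitely many evaluations occur, complete the data by the second rule. In all cases $\sum_{k\ge1}\xi_k^2\le\frac23$ and $\sum_{k\ge1}\|c_k\|^2\le\sum_{s\ge1}2\cdot4^{-s}=\frac23$.

The $z$-component of the $k$-th query point is orthogonal to $e_l$ for all $l\ge k$. So the value of $S$ at this point depends only on data with index at most $k$. The answers can thus be given as the method runs, and all of them agree with the final mapping $S$.

**Conclusion.** Suppose that the counter has a final value $s$. Then $u^*=u_s$, and (13) and (14) give $F=\{((-1)^s,u_s,z^*)\}$. All but finitely many outputs satisfy $(-1)^st\le\frac12$, so iii holds.

Suppose instead that the counter tends to infinity. Then $u^*=0$ and $F=[-1,1]\times\{0\}\times\{z^*\}$. The first coordinates of the outputs are greater than $\frac12$ infinitely often and less than $-\frac12$ infinitely often. Again iii holds.

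In both cases $F$ is nonempty, and its points satisfy $|t|,\|u^*\|,\|z^*\|\le1$. This proves ii. ∎

## 4 Examples

**Example 1.** We give a mapping covered by Corollary 1 but by none of the earlier theorems discussed in Section 1. Let $\{e_i\}$ be the standard basis of $\ell^2$, and put
$$\Phi z=\sum_{i\ge1}\frac{z_i}{i},\qquad(\Lambda z)_i=(1-4^{-i})z_i,\qquad(\Psi x)_i=\min\{x_i,0\}-i\sqrt{\max\{x_i-1,0\}}.$$
On $C=H=\mathbb R\times\mathbb R\times\ell^2\times\ell^2$ define
$$S(a,u,z,x)=(-a,\ \Phi z,\ \Lambda z,\ \Psi x).$$

Near any point of $\ell^2$ only finitely many coordinates can exceed $1$, so $\Psi$ is continuous. Also $\Psi^2=\Psi$, and $I-\Psi$ is monotone. Hence $S$ is continuous and asymptotically pseudocontractive, with $k_m=1+\|\Phi\Lambda^{m-1}\|\to1$. Its fixed point set $\{(0,0,0,x):x_i\le0\ \forall i\}$ is unbounded.

Since $\Psi(2e_i)=-ie_i$, no iterate of $S$ is bounded on bounded sets. In particular, no iterate is Lipschitz or uniformly continuous. The first coordinate shows that $S$ is not asymptotically regular.

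Nor is any iterate pseudocontractive. For $b=(1-4^{-i})^{m-1}/i$ and $d=(0,b/2,e_i,0)$,
$$\langle S^md-S^m0,d\rangle-\|d\|^2\ge\tfrac14b^2-m4^{-i},$$
and the right side is positive for large $i$.

**Example 2.** Continuity cannot be omitted from Theorem 1. On $\mathbb R$ let $Sx=x$ for $x<0$ and $Sx=-1$ for $x\ge0$. Then $S^m=S$ and $I-S$ is monotone, so (S2) and (S3) hold with $\eta_m=0$. But $F(S)=(-\infty,0)$ has no point nearest to $1$.

**Example 3.** The condition $\liminf(\eta_m+\eta_{m+1})=0$ cannot be replaced by $\liminf\eta_m=0$. The mapping $S(a,b)=(a,2|a|-b)$ is a Lipschitz involution of $\mathbb R^2$, so one can take $\eta_m=0$ for even $m$. Its fixed point set $\{b=|a|\}$ is not convex and has two points nearest to $(0,1)$.

A small positive limit is not enough either. For any $\varepsilon>0$, the idempotent Lipschitz mapping $S(a,b)=(a,\varepsilon|a|)$ satisfies the inequality in (S2) with $\eta_m=\varepsilon$. Its fixed point set again has two points nearest to $(0,1)$.
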